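# A sharp bound on diversity-induced decoherence in near-threshold FitzHugh–Nagumo networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how irregular diversity can make the spike trains of $N$ globally coupled FitzHugh–Nagumo neurons at the onset of self-induced stochastic resonance. We consider long recordings as the time scale ratio $\varepsilon$ tends to zero, for neurons that are close to threshold and coupled strongly enough to fire together. For identical neurons, the coefficient of variation grows more slowly than any power of $1/\varepsilon$. With diversity, it can grow as a power at a suitable noise intensity. As the mean excitability parameter $A$ tends to zero, the largest possible exponent tends to $[N(A/a_{\min})^3-1]/2$, provided that a single neuron has the smallest parameter $a_{\min}$. This exceeds $(N-1)/2$ however narrow the distribution is. For distinct parameters and fixed total coupling $KN$, a power law occurs if $KN<1$ and is impossible if $KN>1$.

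---

Heterogeneity often improves the collective behavior of excitable networks. It can amplify the response to a weak signal [1] and strengthen coherence resonance [2], and constructive effects continue to be reported [3]. Yamakou, Heinsalu, Patriarca, and Scialla [4] found the opposite for self-induced stochastic resonance (SISR), in which weak noise on a fast variable produces regular oscillations [5,6]. They called the effect diversity-induced decoherence (DIDC). Their simulations reach coefficients of variation (cv) above $1.5$, and their mean-field analysis attributes the loss of coherence to a shrinking energy barrier. Neither this work nor other treatments of SISR known to us [7,8] determine how large the cv can become.

Very irregular firing is familiar in other settings. The cv of a single unit can peak at an intermediate noise intensity [9,10], and switching between firing and rest produces giant spike count fluctuations [11]. Such switching can be caused by an added positive feedback [12]. Heterogeneity can also help coupled cells to burst [13].

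In this Letter, we prove that DIDC can be unbounded in the model of Ref. [4], and we find its optimal exponent near threshold. No mean-field closure is used. A well-coupled network at rest is protected from noise because its neurons must cross the barrier together [14]. We show that diversity can suspend this protection after each spike: the most excitable neuron recovers first and briefly faces its barrier alone. Noise that rarely wakes the resting network can then sustain long bursts. A matching lower bound on the barrier limits the size of the effect.

We use the network of Ref. [4], with its values $b=1$ and $c=2$, written in slow time:

$$
dv_i=\frac{f_i(v_i)-w_i+\kappa(V-v_i)}{\varepsilon}\,dt+\frac{\sigma}{\sqrt\varepsilon}\,dB_i,\qquad \dot w_i=v_i-2w_i. \tag{1}
$$

Here $f_i(v)=v(a_i-v)(v-1)=f(v)+a_iv(v-1)$, with $f(v)=v^2-v^3$. The $B_i$ are independent Brownian motions, $\kappa=KN$ is the total coupling, and $V,W$ are the means of $v,w$.

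Fix $N\ge2$ and a profile $0<\alpha_1\le\dots\le\alpha_N$ of mean one, and put $a_i=A\alpha_i$. Small $A$ means that all neurons are excitable and close to threshold. Fix any $R>\max(N,6/\alpha_1^3)$. We consider

$$
k_0A\le\kappa\le R,\qquad \frac{A^3}{R}\le\beta:=\frac{\sigma^2}{2}\ln\frac1\varepsilon\le RA^3, \tag{2}
$$

where $k_0$ is a large constant independent of $A$. This range of $\beta$ contains the barrier of the rest state, which marks the onset of SISR.

The network starts at rest and is recorded up to time $T=\varepsilon^{-m}$, for any fixed $m\ge NR$. Since white noise recrosses a single level infinitely often, we record a spike when $v_i$ reaches $0.8$ and rearm the detector at $-0.1$. Let $\bar\tau_i$ and $s_i^2$ be the empirical mean and variance of the interspike intervals (ISIs) of neuron $i$. As in Ref. [4],

$$
\mathrm{cv}=\frac{(N^{-1}\sum_i s_i^2)^{1/2}}{N^{-1}\sum_i\bar\tau_i}.
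$$

We set $\mathrm{cv}=0$ if some neuron has no ISI. The values $\mathrm{cv}_i=s_i/\bar\tau_i$ satisfy $\min_i\mathrm{cv}_i\le\mathrm{cv}\le\sqrt N\max_i\mathrm{cv}_i$. We define the *decoherence exponent* by

$$
\Gamma=\inf\Big\{\gamma>0:\ \lim_{\varepsilon\to0}\ \sup_\beta\ \mathbb P(\mathrm{cv}>\varepsilon^{-\gamma})=0\Big\}.
$$

**Theorem.** *Let $\Gamma_*=(N/\alpha_1^3-1)/2$. In the range (2), the following hold for sufficiently small $A$.*

*(i) $\Gamma\le\Gamma_*+O(\sqrt A)$, uniformly in $\kappa$. For identical neurons, $\Gamma=0$.*

*(ii) If $\alpha_1<\alpha_2$ and $A\ll\kappa\ll A\ln(1/A)$, then $\Gamma\to\Gamma_*$ as $A\to0$.*

*(iii) Fix $\kappa$ before taking $A$ small. If $\kappa<1$ and the $\alpha_i$ are not all equal, then $\Gamma>0$. If $\kappa>1$ and the $\alpha_i$ are distinct, then $\Gamma=0$.*

We first study the barrier along the slow motion, then express $\Gamma$ through it, and finally evaluate it in each case. The constants $C,c>0$ are independent of $A$, and $O(\cdot)$, $o(\cdot)$ refer to $A\to0$. The symbols $C_A$, $c_A$, and $o_\varepsilon(1)$ refer to $\varepsilon\to0$ with the other parameters fixed, uniformly in $\beta$. We write $\operatorname{osc}x=\max_ix_i-\min_ix_i$, and $P$ is the orthogonal projection onto vectors of zero mean.

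The fast drift in Eqs. (1) is $-\nabla H/\varepsilon$, with

$$
H(v,w)=\sum_i\Big[\frac{v_i^4}{4}-\frac{1+a_i}{3}v_i^3+\frac{a_i}{2}v_i^2+w_iv_i\Big]+\frac\kappa2|Pv|^2 .
$$

The Hessian $J=\operatorname{diag}(-f_i'(v_i))+\kappa P$ has negative off-diagonal entries. The gradient flow therefore preserves the componentwise order. The lowest eigenvalue $\mu$ of $J$ is simple and has a positive unit eigenvector $\phi$. If $\mu>0$, all entries of $J^{-1}$ are positive.

Put $r=1/10$. The $f_i$ are strictly convex on $\Omega_L=\{\max v_i\le r\}$ and strictly concave on $\Omega_R=\{\min v_i\ge2/3-r\}$. The reflection $(v_i,w_i)\mapsto(2/3-v_i,\,4/27-w_i)$ exchanges these regions and preserves the fast equation up to $O(A)$. We give the arguments for $\Omega_L$.

A *well* $v^*(w)$ is an interior critical point with $\mu>0$. The drift at $v^*+x$ is $-Jx+Q(x)$, where the Taylor remainder $Q$ is nonnegative in $\Omega_L$. Any other critical point $v^*+x\in\Omega_L$ thus has $x=J^{-1}Q(x)>0$. For $\theta>1$, convexity gives $Q(\theta x)>\theta Q(x)$, so the drift is positive along the rest of this ray in $\Omega_L$. By comparison, the flow reaches $\partial\Omega_L$ from points arbitrarily close to $v^*+x$. In particular, the well is unique. This use of order and convexity is classical [15].

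Let $E=H(v,w)-H(v^*,w)$. The *barrier* $\Delta(w)$ is the infimum of $\max E$ over paths from the well to $\partial\Omega_L$. It is continuous in $w$. By the preceding paragraph, the component of $\{E<\Delta\}$ containing the well contains no other critical point. With $q_i=1+a_i-3v_i^*$,

$$
E(v^*+x)=\tfrac12x\cdot Jx-\tfrac13\sum_iq_ix_i^3+\tfrac14\sum_ix_i^4 . \tag{3}
$$

The diagonal path shows that the resting barrier $\Delta_0=\Delta(0)$ is at most $NA^3/6$.

On either branch, the slow motion is

$$
\dot w=v^*(w)-2w. \tag{4}
$$

Its Jacobian is $-J^{-1}-2$, so it contracts at rate at least $2$. We drop the star along its solutions.

For $|w_i|\le1/4$, which covers all solutions below, the equations for the extreme components give $v_i\in[-1/2,3/2]$. Subtracting two equilibrium equations gives $w_i-w_j=-(\kappa-g)(v_i-v_j)+e$, where $|e|\le\operatorname{osc}a$ and $g$ is a difference quotient of $f_i$ or $f_j$. By convexity or concavity we may take $g\le\max_kf_k'(v_k)$, which is less than $\kappa$ because $J_{kk}>0$. Hence $w_i-w_j>\operatorname{osc}a$ implies $v_i<v_j$, and

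$$
\operatorname{osc}w(t)\le\max\{\operatorname{osc}a,\ e^{-2t}\operatorname{osc}w(0)\}. \tag{5}
$$

A *recovery* is a left-branch solution of Eq. (4) with $\operatorname{osc}w(0)\le\operatorname{osc}a$ and $|W(0)-4/27|\le C_0A$. The constant $C_0$ is fixed in Lemma 2. A recovery starts at $v_i=-1/3+O(A)$.

**Lemma 1.** *Recoveries exist for all time and converge uniformly to rest. Along them,*

$$
\mu\ge(1-C\sqrt A)\,a_1,\qquad \Delta\ge(1-C\sqrt A)\,a_1^3/6 .
$$

*Proof.* While $W\ge2NA$, Eq. (5) gives $w_i\ge W/2>0$. Evaluating the drift at the origin gives $J(-v)=Q(-v)+w>0$, so $v<0$ and $W$ decreases. The largest component satisfies $f_i(v_i)\ge w_i$. Thus $\max v_i\le-c\sqrt W$ and $\mu\ge c\sqrt A$.

Afterwards $W\le2NA$ permanently, and we call this the *late stage*. Since $W$ is the mean of $f_i(v_i)\ge v_i^2/2-CA^2$, in this stage

$$
|v|^2\le 2NW+CA^2\le CA. \tag{6}
$$

Differentiating the equilibrium equation gives $J\dot v=2w-v$. Substitute $(J\mathbf 1)_i=-f_i'(v_i)$ and $(Jv+w)_i=f_i(v_i)-v_if_i'(v_i)$. This yields the exact identities

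$$
\dot v=\tfrac12(\mathbf 1-4v-p),\qquad \dot\mu=\sum_iq_i\phi_i^2\,(p_i-1+4v_i), \tag{7}
$$

where

$$
p=J^{-1}h,\qquad h_i=a_i(1-2v_i+4v_i^2)+7v_i^2-8v_i^3>0 .
$$

Because $J^{-1}$ is symmetric with positive entries,

$$
\sum_{i,j}\phi_i^2(J^{-1})_{ij}\ge\sum_{i,j}\phi_i\phi_j(J^{-1})_{ij}=1/\mu .
$$

In the late stage it follows that $\dot\mu\ge(1-C\sqrt A)a_1/\mu-1-C\sqrt A$. This proves the bound on $\mu$, and with Eq. (6) it shows that the well persists. Evaluating Eq. (3) on the sphere $|x|=a_1$ gives the bound on $\Delta$ in both stages.

Finally, $|\dot w|\le Ce^{-2t}$, so the recovery tends to a fixed point. There $\sum_iv_i^2[(v_i-a_i)(v_i-1)+\frac12]+\kappa|Pv|^2=0$, which forces $v=w=0$. ∎

We now turn on the noise. The next lemma is a form of the time scale matching of Refs. [5,6] that holds throughout the recording. Put $\ell=\max(\Delta_0/\beta-1,0)$, and note that $\ell<m/6$.

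**Lemma 2.** *Fix a small $\eta>0$. Statements (a) and (b) hold on $[0,T]$ with probability $1-o_\varepsilon(1)$.*

*(a) The trajectory alternates between left and right phases, spent in $\Omega_L$ and $\Omega_R$ and separated by jumps of duration at most $C_A\varepsilon$. Each neuron spikes once per cycle, and all ISIs exceed $c$. In each phase, $w$ stays within $o_\varepsilon(1)$ of a solution of Eq. (4), and*

$$
\int|v-v^*(w)|^2dt\le C_A\sigma^2 \tag{8}
$$

*over every subinterval of length at most one. The first left phase follows the rest state. The others follow recoveries and end in the late stage. Right phases end with $|W-4/27|\le C_0A$.*

*(b) Each left phase is shorter than $\varepsilon^{-\ell-\eta}$. If it follows a recovery, it ends before the barrier of that recovery falls to $\beta-\eta$.*

*(c) Consider the start of a left phase, or a stopping time at which the state is close to rest. Suppose that the barrier along the ensuing slow solution stays above $\beta+\eta$. With conditional probability $1-o_\varepsilon(1)$, the phase lasts a further time $\varepsilon^{-\ell+\eta}$, during which $|v-v^*(w)|\le C_A|\nabla H|$.*

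*Proof.* We argue by induction over the phases. There are $O(\varepsilon^{-m})$ of them, so in each we may discard events of probability $O(\varepsilon^{m+1})$.

*Noise bounds.* Let $d\chi=-\chi\,dt/\varepsilon+\sigma\,dB/\sqrt\varepsilon$, with $\chi(0)=0$. The Gaussian tail bound gives $|\chi|\le A^{5/4}$ on $[0,2T]$, except with probability $C\varepsilon^{c/\sqrt A-m-1}$. Then $\tilde v=v-\chi$ solves $\varepsilon\dot{\tilde v}=-\nabla H(\tilde v,w)+O(A^{5/4})$. The equations for its extreme components show that $|v_i|\le2$ and $|w_i|\le1$.

Next apply Itô's formula to $H$. Its martingale part ever exceeds $y+(2\varepsilon)^{-1}\int|\nabla H|^2dt$ with probability at most $e^{-y/\sigma^2}=\varepsilon^{y/2\beta}$. Take $y$ to be a large constant and sum over starting times in $\varepsilon\mathbb N$. We obtain

$$
\int_s^t|\nabla H|^2\le C_A\varepsilon+C_A\sigma^2(t-s)\qquad(0\le s<t\le2T). \tag{9}
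$$

*Escape.* A phase ends when $v$ reaches the boundary of its region. We stop provisionally if $w$ departs from the slow solution by a small fixed amount.

On the left, Lemma 1 then confines $w$ to a compact set on which the well is nondegenerate. On the right, $\dot w_i>1/4$ and $W\le4/27+CA$, so within a bounded time the well reaches the boundary or degenerates. In both cases the barrier tends to zero; in the second, use Eq. (3) in the direction $-\phi$. We follow the right branch only until its barrier is $\beta/4$, which again gives a compact set.

We use the Freidlin–Wentzell lower bound [16]. On a bounded interval of the fast time $t/\varepsilon$, the diffusion with frozen $w$ stays in a given tube around a path $\varphi$ with probability at least $e^{-(S+o_\varepsilon(1))/\sigma^2}$, where $S=\frac12\int|\varphi'+\nabla H|^2$.

From any point, the gradient flow leads to the boundary or approaches a critical point. From a critical point other than the well, we can exit at arbitrarily small cost. From the well, take an exit path of height close to $\Delta$, and consider its first point that is not attracted to the well within the interior of the region. Reversed gradient flow approaches this point at a cost of at most $2\Delta$, up to an arbitrarily small error. From there the flow exits or approaches another critical point.

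By compactness and continuous dependence, for any $\eta'>0$ the exit probability in a time $C_A\varepsilon$ is therefore at least $\varepsilon^{\Delta(w)/\beta+\eta'}$. Near a critical point other than the well, it is at least $\varepsilon^{1/4}$. The change of $w$ during such an attempt is only $O(\varepsilon)$.

Repeated attempts show that a phase spends at most a time $\sqrt\varepsilon$ near the other critical points. Elsewhere $|v-v^*|\le C_A|\nabla H|$, so Eq. (9) gives Eq. (8). Since Eq. (4) contracts, $w$ stays within $o_\varepsilon(1)$ of the slow solution, and the provisional stop never occurs. Repeated attempts also give (b), and they end a right phase before its barrier reaches $\beta/4$.

*Jumps.* The neurons pull one another across, as in fast threshold modulation [17]. While all $w_i>A$, the largest component of $\tilde v$ cannot cross zero. A left phase therefore ends in the late stage, with $|w|\le CA$. The smallest component obeys

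$$
\varepsilon\dot{\tilde v}_{\min}\ge f(\tilde v_{\min})+\kappa(\tilde V-\tilde v_{\min})-CA. \tag{10}
$$

This has held for a time at least $A$, or since the start, so $\tilde v_{\min}\ge-C\sqrt A$. Hence $\tilde V>r_1:=r/2N$ at the exit.

The mean cannot return to $r_1$. At that value $\tilde v_{\max}\in[r_1,r]$, so the drift of the mean is at least $f(r_1)/N-CA>0$. For large $k_0$, the right side of Eq. (10) thus exceeds $A$ until $\tilde v_{\min}=0.9$, and this level is then maintained. There $H$ is uniformly convex, so Eq. (9) brings $v$ close to the right well, with $E\le\beta$, within a time $C_A\varepsilon$. The right phase starts at that moment.

The reflected argument treats the downward jump and fixes $C_0$. These bounds give exactly one spike per neuron and cycle. Every phase after the first lasts at least $c$, because $W$ changes by about $4/27$. By Eq. (5), the tracking errors therefore do not accumulate, and $\operatorname{osc}w\le\operatorname{osc}a+o_\varepsilon(1)$. This closes the induction.

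*Survival.* Take a level $E_1$ below the barrier by a fixed margin. Until $E$ reaches $E_1$, the trajectory stays in the component of the well, where $E+|v-v^*|^2\le C_A|\nabla H|^2$. For $\theta=2(1-\eta')/\sigma^2$, the drift of $e^{\theta E}$ is

$$
\varepsilon^{-1}\theta e^{\theta E}\big[-\eta'|\nabla H|^2+O(\sigma^2)\big]\le C_A/\varepsilon .
$$

Starting from $E\le\beta$, the probability of reaching $E_1$ by time $t$ is thus at most $C_A(1+t)\varepsilon^{(1-\eta')E_1/\beta-1}$. Apply this first with $E_1=\beta+\eta/2$, for the bounded time needed to approach rest. Then restart close to the well, as Eq. (8) permits, with $E_1$ close to $\Delta_0$. This proves (c). ∎

We also need the network to forget its past during a pause.

**Lemma 3.** *Let $\beta\le\beta_+<\Delta_0$, and let $\mathcal N$ be a sufficiently small closed neighborhood of rest. A trajectory started in $\mathcal N$ can be coupled to one started at rest so that, with probability $1-o_\varepsilon(1)$, they coincide after time $t_1+1$, where $t_1=\ln^2(1/\varepsilon)$. The estimate is uniform in the starting point.*

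*Proof.* First drive both trajectories with the same noise. Call a time bad if either $v$ lies outside a fixed ball about the origin on which $H$ is uniformly convex. By Lemma 2(c) and Eq. (9), with probability $1-o_\varepsilon(1)$ the bad times in any $[s,t]\subset[0,t_1]$ have measure at most $C_A\varepsilon+C_A\sigma^2(t-s)$.

Let $x,y$ be the differences of the fast and slow variables, and put $I=\varepsilon|x|^2+|y|^2$. Then

$$
\varepsilon\tfrac{d}{dt}|x|\le(-c_A+C_A1_{\rm bad})|x|+|y|,\qquad \dot I\le-4I+C_A1_{\rm bad}|x|^2 .
$$

The first inequality gives $|x(t)|^2\le C_A\sup_{[t-1,t]}I$ for $t\ge1$. The second then shows that $I_*=\sup_{t\le t_1}e^tI(t)$ satisfies $I_*\le C_A+C_A\sigma^2I_*$. Hence $|x|+|y|\le C_Ae^{-t_1/2}$ at time $t_1$.

Over the next unit of time, continue $y$ as the cubic with matching value and derivative that ends with $y=\dot y=0$, and put $x=\dot y+2y$. This merges the trajectories using an extra drift of size $C_Ae^{-t_1/2}/\varepsilon$. By Girsanov's theorem, that drift changes the law by $o_\varepsilon(1)$ in total variation. ∎

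We can now express $\Gamma$ through the barrier. Take any family of recoveries that contains, with probability $1-o_\varepsilon(1)$, all those followed by the network. Let $\Delta_-$ and $\Delta_+$ be the infimum and supremum of $\inf_t\Delta(w(t))$ over this family. Then $\Delta_-\le\Delta_+\le\Delta_0$.

**Proposition.**

$$
\frac12\Big(\frac{\Delta_0}{\Delta_+}-1\Big)\le\Gamma\le\frac12\Big(\frac{\Delta_0}{\Delta_-}-1\Big). \tag{11}
$$

*Moreover, for each positive $\gamma$ below the left side, there is a deterministic choice $\beta_\varepsilon$ for which every $\mathrm{cv}_i$ exceeds $\varepsilon^{-\gamma}$ with probability tending to one.*

*Proof.* We use a *majority rule*. Suppose successive events each fail with conditional probability at most $\pi=o_\varepsilon(1)$. Then at least half of the first $n$ occur, simultaneously for all $n$, except with probability $\sum_{n\ge1}2^n\pi^{n/2}=o_\varepsilon(1)$.

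For the upper bound, note that $1+\mathrm{cv}_i^2$ is at most the longest ISI divided by the mean ISI. If $\beta\ge\Delta_--\eta$, Lemma 2 bounds this ratio by $C\varepsilon^{-\ell-\eta}$. Otherwise, Lemma 2(c) and the majority rule make the mean at least $\varepsilon^{-\ell+\eta}/2$, so the ratio is at most $C\varepsilon^{-2\eta}$. Now let $\eta\to0$.

For the lower bound, assume $\Delta_+<\Delta_0$ and choose $\beta_+\in(\Delta_+,\Delta_0)$. Shrink $\mathcal N$ so that slow solutions starting near it keep their barrier above $\beta_+$ by a fixed margin. Let $\psi$ be a continuous function with values in $[0,1]$, supported in $\mathcal N$ and equal to one near rest. Define the resting time $\Theta(t)=\int_0^t\psi(v,w)\,ds$. If $n(t)$ counts the cycles, Lemmas 1 and 2(a) bound the remaining, active time:

$$
t-\Theta(t)\le C_A[n(t)+1+\sigma^2t]. \tag{12}
$$

Put $k=\lceil\ln\ln(1/\varepsilon)\rceil$ and $T'=T/2k$. At $\beta=A^3/R<\Delta_-$, the majority rule and Eq. (12) give $\mathbb E\,\Theta(T')/T'\to1$. At $\beta=\beta_+$, Lemma 2(b) ends every recovery before it reaches $\mathcal N$, so this ratio tends to zero. By continuity, some intermediate $\beta_\varepsilon$ gives exactly $1/2$. For this choice, $\Theta(T')\le3T'/4$ and $\Theta(T')\ge T'/4$ each have probability at least $1/3$. We show that a single recording contains both many spikes and many pauses.

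Divide $[0,T]$ into $k$ blocks of length $2T'$. In each block, either the first half avoids $\mathcal N$, or Lemma 3 applies at the first visit. Each block thus has conditional probability at least $1/4$ of containing an active time $T'/5$. Since $k\to\infty$ and $k\sigma^2\to0$, Eq. (12) gives $n(T)\ge c_AT/k$ with probability tending to one.

Next let $\pi_1=\mathbb P(\Theta(T')\ge T'/k)$. Apply Lemma 3 whenever $\Theta$ first reaches a multiple of $2T'/k$. This gives

$$
1/3\le[\pi_1+o_\varepsilon(1)]^{\lfloor k/8\rfloor},
$$

so $\pi_1\to1$. By Lemma 2(b), at least $(T'/k)\varepsilon^{\ell+\eta}$ left phases then visit $\mathcal N$ before $T'$. By Lemma 2(c) and the majority rule, half of them last at least $\varepsilon^{-\ell+\eta}$. Summing over the ISIs $\tau$ of any neuron,

$$
1+\mathrm{cv}_i^2\ge\frac{c_A}{kT}\sum\tau^2\ge c_Ak^{-3}\varepsilon^{-\ell+3\eta}.
$$

Here $\ell\ge\Delta_0/\beta_+-1$. Taking $\eta$ small and $\beta_+$ close to $\Delta_+$ completes the proof. ∎

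It remains to evaluate the barriers.

*Proof of (i).* Insert Lemma 1 and $\Delta_0\le NA^3/6$ into Eq. (11).

For identical neurons, recoveries have $v=V\mathbf 1$ with $V<0$. At fixed $x$, the derivative of Eq. (3) with respect to $V$ is $\sum_ix_i^2(x_i-q_i)$, which is nonpositive for $\max x_i\le r$. Every exit path reaches $\max x_i=r$, so $\Delta\ge\Delta_0$. Hence $\Gamma=0$. ∎

*Proof of (ii).* First we show that $\Delta_0=(1+o(1))NA^3/6$. An exit path from rest must leave the cylinder $|V|\le A$, $|Pv|\le\eta A$. On its side, $H\ge\kappa\eta^2A^2/2-CA^3\gg A^3$. On its ends, $H\ge NA^3(1/6-C\eta-CA)$. Since $\eta$ is arbitrary, the claim follows.

We next show that neuron 1 gains a lead in every recovery. Put $\Lambda=\ln(1/A)$, $u=-\max v_i$, and $s=\operatorname{osc}v$, and follow the recovery until $u=A\Lambda^2$. The vector $p_i^0=-h_i/f_i'(v_i)$ satisfies

$$
p_i^0=\frac{v_i(8v_i-7)}{2-3v_i}+\frac{a_i}{2|v_i|}+O\Big(A+\frac{A^2}{u^2}\Big).
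$$

Also $p-p^0=-\kappa J^{-1}Pp^0=O(\kappa u^{-1}\operatorname{osc}p^0)$. Equation (7) then gives

$$
\dot v_i=\frac{1-2v_i+2v_i^2}{2-3v_i}+o(1)\in[\tfrac13,1],
$$

$$
\dot v_i-\dot v_j=\frac{a_j-a_i}{4u}+O\Big(s+\frac{As}{u^2}+A+\frac{\kappa A}{u^2}\Big).
$$

Since $\int Au^{-2}dt=O(\Lambda^{-2})$, Gronwall's inequality gives $s\le CA\ln(1/u)$. The error term therefore integrates to $O(A)$. When $u=A\Lambda^2$, we have $v_1-v_j\ge cA\Lambda$ for every $j>1$. At that time $|v|$ and $\mu$ are $O(A\Lambda^2)$.

Continue for a time at most $A\Lambda^3$, as long as these gaps exceed $cA\Lambda/2$ and $\mu\ge(1+\eta)a_1$. By Eq. (6), $W$ and $|v|^2$ remain $o(A)$, so $h=a+o(A)$. The gaps are much larger than $\kappa$. Hence $\phi=e_1+o(1)$, where $e_1$ is the first coordinate vector, and the other eigenvalues of $J$ are at least of order $A\Lambda$. Equation (7) becomes

$$
\dot\mu=a_1/\mu-1+o(1)\le-\eta/3 .
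$$

For fixed $\eta$, this stage therefore lasts $O(A\Lambda^2)$. Because $p>0$ and $p_1\le CA/\mu$, each gap loses at most

$$
o(A)+C\int\frac A\mu\,dt=O(A\ln\Lambda)=o(A\Lambda).
$$

The stage must thus end with $\mu=(1+\eta)a_1$. Equation (3) along the ray $\phi$ then gives $\Delta\le(1+o(1))\mu^3/6$. Hence $\Delta_+\le(1+o(1))a_1^3/6$, and Eq. (11) together with (i) proves (ii). ∎

*Proof of (iii).* Constants may now depend on $\kappa$. Write $\delta=Pv$, $\omega=Pw$, $\xi=Pa$, and $D=\kappa-f'(V)$. The proof of Lemma 1 and its reflection give $f_i'(v_i)\le C\sqrt A$ on both branches. The relation preceding Eq. (5) then gives $\delta=O(A)$, so that $W=f(V)+O(A)$ and

$$
\dot\omega=\frac{V(V-1)\xi-\omega}{D}-2\omega+O(A^2). \tag{13}
$$

*The memory left by a spike.* From an upward jump to the next late stage, $V$ follows, up to $o(1)$, the arcs $1\to2/3$ and $-1/3\to0$. On them $dt=(2-3V)\,dV/(1-2V+2V^2)$. Equation (13) maps $\omega$ to $\rho\omega+\zeta\xi+o(A)$, with constants $0<\rho<1$ and $\zeta$.

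The source $V(V-1)/D$ is first negative and then positive, and later contributions are damped less. Thus $\zeta>0$ if the undamped integral of the source is positive. With $V=2/3+u$ and $V=-u$ on the two arcs, that integral is

$$
\int_0^{1/3}\frac{u(2+3u)}{\kappa+u(2+3u)}\left[\frac{1+u}{1+2u+2u^2}-\frac{1/3-u}{5/9+2u/3+2u^2}\right]du .
$$

The bracket is at least $12/17-3/5>0$.

In the late stage, $\dot\omega=-\lambda\omega+O(A^{3/2})$, with $\lambda=2+1/\kappa$. Errors contract by a factor $\rho$ in each cycle. By induction from rest, we may restrict Eq. (11) to recoveries that enter the late stage with

$$
\omega=z\xi+o(A),\qquad \zeta\le z\le\zeta/(1-\rho). \tag{14}
$$

*Its effect on the barrier.* Near the origin, solve the projected equilibrium equations for $\delta(V,\omega)$. The remaining equation is $W=F(V,\omega):=N^{-1}\sum_if_i(V+\delta_i)$. Put $X=|\omega|^2/N$ and $Y=\xi\cdot\omega/N$. Taylor expansion in $(\omega,a)$ gives

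$$
F(V,\omega)-F(V,0)=(1-3V)\frac{X+2V(1-V)Y}{D^2}+(1-2V)\frac YD+O(A^2|\omega|). \tag{15}
$$

The remainder keeps its order under differentiation in $V$, and its gradient in $\omega$ is $O(A^2)$.

With $\nu=-\partial_VF$, Eq. (4) reads

$$
\nu\dot V=-V+2F+\nabla_\omega F\cdot(\delta-2\omega).
$$

In the late stage, the right side has $V$-derivative $-1+O(\sqrt A)$. It vanishes at

$$
V_0(\omega)=-\kappa^{-2}[(2+2/\kappa)X+Y]+O(A^2|\omega|).
$$

The deviation $y=V_0-V$ obeys

$$
\dot y=-(1+o(1))\,y/\nu+O(A|\omega|+A^2|y|),\qquad \nu=A+2y+O(A^2+\sqrt A|y|).
$$

For a large constant $C_1$, the strip $|y|\le C_1A^2|\omega|$ is therefore invariant. It is reached from $y>0$ within a time $O(\sqrt A)$. In the strip, Eq. (15) gives

$$
\nu=\nu_0+\kappa^{-2}[7X-2(1-\kappa)Y]+O(A^2|\omega|),
$$

where $\nu_0=A+O(A^2)$ is the resting value.

Near the origin $H$ is uniformly convex in $\delta$, so $\Delta$ is $N$ times the integral of $W-F$ between its two small roots. Write $F(V+x,\omega)-W=-\nu x+x^2G(x)$ and rescale $x$ by $\nu$. This shows that $\Delta/\nu^3$ is Lipschitz in $(\nu,G)$. In the strip it thus differs from its resting value by $O(A|\omega|)$, and

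$$
\frac{\Delta}{\Delta_0}=1+\frac{3}{\kappa^2A}\big[7X-2(1-\kappa)Y\big]+O(A|\omega|). \tag{16}
$$

Before the strip is reached, this holds as a lower bound, since $\Delta$ increases with $W$ at fixed $\omega$.

*The case $\kappa<1$.* By Eq. (14), $\omega$ passes through $z_0\xi+o(A)$ while in the strip, where $z_0=\min\{\zeta/2,(1-\kappa)/7\}$. At that time Eq. (16) gives $\Delta\le(1-cA)\Delta_0$. Hence $\Gamma>0$.

*The case $\kappa>1$.* By Eq. (16), it suffices to prove $Y\ge cA|\omega|$ throughout the late stage. Before the strip, this follows from Eq. (14). In the strip $V=O(A|\omega|)$, and the projected equations give

$$
\dot\omega=-\lambda\omega+A\kappa^{-2}L\omega+O\big((A^2+|\omega|)|\omega|\big),
$$

where $L=P\operatorname{diag}(\alpha)$ is symmetric on vectors of zero mean.

An eigenvector of $L$ orthogonal to $\xi$ would also be an eigenvector of $\operatorname{diag}(\alpha)$. For distinct $\alpha_i$ it would have a single nonzero entry, which contradicts zero mean. So no eigenvector is orthogonal to $\xi$, and consequently all eigenvalues are simple.

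The direction of $e^{tL}\xi$ therefore converges to a top eigenvector, which is exponentially attracting on the unit sphere. Its inner product with $\xi/|\xi|$ is positive at all times and in the limit, and so is bounded below. In the time $At/\kappa^2$, the direction of $\omega$ obeys the same equation. The initial error is $o(1)$, and the perturbation integrates to $O(A)$ over every unit interval. The two directions thus remain uniformly close, which proves $Y\ge cA|\omega|$.

Before the late stage, $\mu\ge c\sqrt A$ makes the barrier much larger than $\Delta_0$. Hence $\Delta_-=\Delta_0$ and $\Gamma=0$. ∎

In conclusion, we have found the largest power-law decoherence that diversity can cause in a near-threshold, collectively firing network at the onset of SISR. For $N=100$, any fixed profile with a unique most excitable neuron allows $\mathrm{cv}>\varepsilon^{-49}$ at suitable $A$, coupling, and noise. Identical neurons allow no positive power. The coupling $KN=10$ used in Ref. [4] lies above the threshold $KN=1$. At that coupling, with small and distinct $a_i$, DIDC cannot be strengthened to a power law in this noise range.

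These statements take $\varepsilon\to0$ before $A\to0$, and they make no numerical prediction for the value $\varepsilon=10^{-3}$ of Ref. [4]. They leave open stronger noise, couplings below $k_0A$, the borderline case $KN=1$, and whether the cv stays bounded when $\Gamma=0$.

---

[1] C. J. Tessone, C. R. Mirasso, R. Toral, and J. D. Gunton, Phys. Rev. Lett. **97**, 194101 (2006).

[2] C. Zhou, J. Kurths, and B. Hu, Phys. Rev. Lett. **87**, 098101 (2001).

[3] S. Nath and M. E. Yamakou, arXiv:2609.27896.

[4] M. E. Yamakou, E. Heinsalu, M. Patriarca, and S. Scialla, Phys. Rev. E **106**, L032401 (2022); arXiv:2206.08064.

[5] M. I. Freidlin, J. Stat. Phys. **103**, 283 (2001).

[6] C. B. Muratov, E. Vanden-Eijnden, and W. E, Physica D **210**, 227 (2005).

[7] J. Zhu and H. Nakao, arXiv:2104.04210.

[8] D. Savaliya and M. E. Yamakou, arXiv:2510.22848.

[9] B. Lindner, L. Schimansky-Geier, and A. Longtin, Phys. Rev. E **66**, 031916 (2002).

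[10] A. M. Lacasta, F. Sagués, and J. M. Sancho, Phys. Rev. E **66**, 045105(R) (2002).

[11] R. Kullmann, G. Knoll, D. Bernardi, and B. Lindner, Phys. Rev. E **105**, 014416 (2022).

[12] J. A. Kromer, R. D. Pinto, B. Lindner, and L. Schimansky-Geier, EPL **108**, 20007 (2014).

[13] G. de Vries and A. Sherman, Bull. Math. Biol. **63**, 371 (2001).

[14] G. S. Medvedev and S. Zhuravytska, J. Nonlinear Sci. **22**, 689 (2012); arXiv:1105.2801.

[15] H. Amann, SIAM Rev. **18**, 620 (1976).

[16] M. I. Freidlin and A. D. Wentzell, *Random Perturbations of Dynamical Systems*, 3rd ed. (Springer, 2012), Chaps. 3 and 4.

[17] D. Somers and N. Kopell, Biol. Cybern. **68**, 393 (1993).
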